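# One Missing Parent Can Reduce Boosted Density Estimation to Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting builds a density model as a mixture of simple Bayesian networks. We show that it can fail almost completely when the true network has one more parent per node than the weak learners. For fixed $d\ge1$ and $\epsilon>0$ we give an explicit network on $k$ binary variables, with in-degree $d+1$ and entropy at most $\epsilon k$. With high probability over a sample of any size $n\le 2^{ck}$, where $c=c(d,\epsilon)>0$, the best training loss after $T$ rounds with fully observed networks of in-degree $d$ is $k(1-Td\log_2k/n)_+\pm\epsilon k$ bits. This is attained by memorizing about $d\log_2k$ observations per round. A deeper network has the same learning curve for the true loss, with $n$ replaced by the size of its support. We also determine the worst-case learning curve for large two-layer networks with many children per root.

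## 1 Introduction

A boosting algorithm for density estimation starts from the uniform distribution and mixes in one "weak" model per round, aiming to reduce the negative log-likelihood. Rosset and Segal [15] proposed such an algorithm, with structurally restricted Bayesian networks as weak learners. They showed that its idealized version stops only at the best mixture, and bounded the progress of a round in terms of a weak learnability quantity. They also noticed a difficulty: the steepest descent step is solved by a point mass on one observation, and a point mass is a network with no edges. To avoid memorizing the data in this way, they fit each network by weighted maximum likelihood instead.

Later analyses give rates of convergence. Greedy mixtures converge at rate $O(1/T)$, with constants that depend on likelihood ratios [11]. For the Frank–Wolfe method, which includes the idealized algorithm of [15], these ratios can be replaced by the sample size and the initial gap [22]. Geometric rates hold under assumptions on the quality of each update [3, 19]. None of these results says how much structure a mixture of sparse networks can capture.

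In this paper we ask how far any choice of weak networks and coefficients can improve on memorization. We make the problem favorable, by drawing the data from a single network of in-degree $d+1$ and allowing the weak learners in-degree $d$. In the worst case the improvement is only a factor of $d\log_2k$ in the number of rounds, where $k$ is the number of variables.

We first determine, up to $\epsilon k$ bits, the optimal training loss after every number of rounds for an explicit network (Theorem 1). As a consequence, exponentially many rounds leave the true loss close to that of the uniform distribution. The lower bound extends to weak learners with a bounded total number of edges, the class used in [15]. We then construct a network for which the same curve describes the true loss, until its whole support has been memorized (Theorem 2). Finally, we show that for two-layer networks with many children per root, conditioning on some of the roots is optimal in the worst case (Theorem 3).

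Mixtures of networks with different graphs were studied in [18]. The closest lower bounds we know concern exact mixture representations [7, 13] and decomposable circuits [2, 12], including approximation by deterministic circuits [4, 10]. As in our work, the hard examples of [4] are linear codes. The rank and rectangle arguments in this literature apply to mixtures of products or trees. They do not apply when each component may have two parents per node, since one such component can already have treewidth linear in $k$. We know of no earlier exponential separation between in-degree $d+1$ and mixtures of in-degree $d$ for $d\ge2$, nor of matching learning curves for any $d\geq1$.

## 2 Boosting by memorization

All variables are binary and observed, logarithms are to base 2, and $d\ge1$ is fixed. Let $\mathcal H_d$ be the set of Bayesian networks on $\{0,1\}^k$ with at most $d$ parents per node. Their graphs, variable orders and tables are arbitrary. Let $F_0$ be the uniform distribution. A *$T$-round model* is a convex combination of $F_0$ and $T$ weak learners. For a distribution $Q$ write

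$$L_Q(F)=\mathbb E_Q[-\log F(z)],\qquad L_T(Q)=\inf\{L_Q(F): F\text{ is a $T$-round model over }\mathcal H_d\}.$$

Thus $L_0(Q)=k$ and $\mathrm{KL}(Q\|F)=L_Q(F)-H(Q)$. The training loss is $L_{\hat P}$, where $\hat P$ is the empirical distribution of the data $z_1,\dots,z_n$. A lower bound on $L_T$ applies to every additive boosting algorithm, even one that refits all earlier components with unlimited computation.

Round $t$ of the idealized algorithm of [15] selects $h_t$ to maximize $\sum_i h(z_i)/F_{t-1}(z_i)$. It then sets $F_t=(1-\alpha_t)F_{t-1}+\alpha_th_t$ by line search. The following run is our benchmark.

**Lemma 1** *Suppose the observations are distinct and $2\le n<2^k$. If ties are broken in favor of point masses, then for all $T\le n$,*
$$k(1-T/n)\le L_{\hat P}(F_T)\le k(1-T/n)+\log(4n).$$

*Proof:* The observations not yet selected share the smallest current probability $p\le2^{-k}$, so a point mass on one of them is a maximizer. The line search maximizes $\log((1-\alpha)p+\alpha)+(n-1)\log(1-\alpha)$. It raises the probability of that observation to $1/n$, using $0<\alpha\le1/n$. Since $(1-1/n)^n\ge1/4$, the $T$ selected observations end with probability at least $1/(4n)$. The others have probability between $2^{-k}/4$ and $2^{-k}$. $\square$

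We will use two simple facts. First, a mixture is pointwise at most its largest component. Second, a loopless directed graph of out-degree at most $d$ can be properly colored with $2d+1$ colors, because every subgraph has a vertex with at most $2d$ neighbors.

## 3 Training data performance

Our example is the network $P_{N,B}$ of Fig. 1. It has $k=(d+1+B)N$ variables, in-degree $d+1$ and entropy $(d+1)N$.

---

1. For each *block* $i=0,\dots,d$, draw independent fair bits $x_{i,a}$, $a\in\mathbb Z_N$. These are the *base* variables.
2. For $a\in\mathbb Z_N$ and $b=0,\dots,B-1$, define the *parity* variable
$$y_{a,b}=x_{0,a}\oplus x_{1,a+b}\oplus\cdots\oplus x_{d,a+db}.\tag{1}$$

---

Figure 1: The network $P_{N,B}$

Describing the graph of a weak learner takes about $dk\log k$ bits [9]. On data consisting of independent fair bits, a counting argument shows that one network cannot save many more bits than this on a small set of observations. That argument fails here. For large $B$, a set of $d\log k$ observations contains far fewer random bits than the description of a single graph. We will instead split the graph into parts and use the same random bits against each part.

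Section 4 needs a slightly more general setting. We allow additional *auxiliary* variables, each attached to one block, and let $k_0=k-BN$ be the number of non-parity variables. Throughout this section $N\to\infty$ and $k\le N(\log N)^{O(1)}$. Hence $\log k\sim\log N$, and we may assume $dB\le N$. Put
$$s=\lceil\log^2N\rceil,\qquad \kappa=(d+1)(2d+1).$$
A random data matrix with $n$ rows and $k$ columns is *admissible* if:

1. The $d+1$ submatrices formed by the base and auxiliary columns of the different blocks are independent.
2. On any set of at most $s$ rows, the base entries of each block are independent fair bits.
3. The parity columns are given by (1).

An independent sample from $P_{N,B}$ is admissible.

We say that a variable *uses* $x_{i,a}$ if it is $x_{i,a}$ itself, a parity variable with input $x_{i,a}$, or any auxiliary variable of block $i$. A *parent set* for a variable is a set of at most $d$ other variables. Fix $b$, and let $\pi_a$ be a parent set for $y_{a,b}$ for each $a$ in some $J\subseteq\mathbb Z_N$. This family is *separated* if there is a block $i$ such that no member of $\bigcup_{a\in J}\pi_a$ uses any of the variables $x_{i,a+ib}$, $a\in J$.

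**Lemma 2** *For each $b$, every such family can be partitioned into at most $\kappa$ separated families.*

*Proof:* Suppose $y_{a,b}$ and $y_{a',b'}$ share their inputs in two blocks $i\ne i'$. Then $N$ divides $(i-i')(b-b')$, whose absolute value is less than $dB\le N$. So $b=b'$ and $a=a'$. It follows that any variable other than $y_{a,b}$ uses at most one of its $d+1$ inputs. We can therefore choose a block $i(a)$ whose input to $y_{a,b}$ is used by no member of $\pi_a$.

Consider the indices with $i(a)=i$. Their parent sets contain no auxiliary variable of block $i$, so each parent uses at most one base variable of that block. Draw an arc $a\to a'$ when a member of $\pi_a$ uses $x_{i,a'+ib}$. This graph is loopless and has out-degree at most $d$. Color it with $2d+1$ colors. Each color class is separated. $\square$

We can now bound the number of bits that one network saves on any small set of rows.

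**Lemma 3** *For admissible data, the following holds with probability at least $1-B2^{-N}$. For every nonempty set $A$ of at most $s$ rows, every $u\ge0$, and every Bayesian network $h$ in which at most $u$ nodes have more than $d$ parents,*
$$\sum_{z\in A}\big(k+\log h(z)\big)\le |A|\Big(k_0+u+\frac{\kappa k\log(2n)}N\Big)+dk\log k+\rho k,$$
*where $\rho=2^d\log(s+1)+3\kappa$.*

*Proof:* Fix $A$ and $b$. For a parent set $\pi$ of $y=y_{a,b}$, define the gain
$$g(a,\pi)=|A|+\log\max_\theta\prod_{z\in A}\theta(z_y\mid z_\pi),$$
where $\theta$ ranges over conditional probability tables.

Suppose the parent columns are fixed on $A$ and the column of $y$ is uniform on $\{0,1\}^A$. Then $\mathbb E\,2^{g(a,\pi)}$ is the sum of the maximized likelihood over all possible columns, a Shtarkov sum [17]. The maximum is always attained by a table of empirical frequencies. There are at most $V=(s+1)^{2^d}$ such tables, and the likelihoods under each table sum to one. Hence $\mathbb E\,2^{g(a,\pi)}\le V$.

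Now fix a nonempty separated family $(\pi_a)_{a\in J}$, with block $i$. On the rows $A$, condition on all base and auxiliary entries of the other blocks. Condition also on the base columns of block $i$ other than $x_{i,a+ib}$, $a\in J$. This determines every parent column on $A$, and leaves the columns $y_{a,b}$, $a\in J$, independent and uniform. Therefore
$$\mathbb E\prod_{a\in J}2^{g(a,\pi_a)}\le V^{|J|}.$$

Let $Z_{A,b}$ be the sum of $\prod_{a\in J}\big(2^{g(a,\pi_a)}/(k^dV)\big)$ over all nonempty separated families. A variable has at most $2k^d$ parent sets, so $\mathbb EZ_{A,b}\le\sum_J2^{|J|}\le3^N$. By Markov's inequality,
$$Z_{A,b}\le 8^N(2n)^{|A|}\quad\text{for all }A\text{ and }b,$$
except with probability at most $B(3/8)^N\sum_{j\ge1}n^j(2n)^{-j}\le B2^{-N}$. On this event every separated family satisfies
$$\sum_{a\in J}g(a,\pi_a)\le|J|(d\log k+\log V)+3N+|A|\log(2n).\tag{2}$$

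Given $h$, write $\sum_{z\in A}(k+\log h(z))$ as a sum over its nodes. By Lemma 2, the parity nodes with at most $d$ parents form at most $\kappa B$ separated families. Apply (2) to each. There are at most $k_0+u$ other nodes, and each contributes at most $|A|$. Adding these bounds and using $BN\le k$ gives the claim. $\square$

The next lemma passes to mixtures, and shows that the coefficient $d\log k$ is attained. Put
$$\Delta=\frac{k_0}{k}+\frac{\kappa\log(2n)}{N}.$$

**Lemma 4** *For admissible data, with probability $1-o(1)$, the following hold for all $T$ and $u$. The $o(1)$ terms do not depend on $n$, $T$ or $u$.*

1. *If every component of a $T$-round model $F$ has at most $u$ nodes with more than $d$ parents, then*
$$L_{\hat P}(F)\ge k\Big(1-\frac{Td\log k}{n}-\Delta-o(1)\Big)-u.$$
2. $L_T(\hat P)\le k\big((1-Td\log k/n)_++\Delta+o(1)\big)$.

*Proof:* For part 1 we may assume $T\le n/\log k$, since the loss is nonnegative. Assign each row to a component that gives it the highest probability. Rows assigned to $F_0$ have $k+\log F(z)\le0$. Cut the other $T$ classes into at most $T+n/s$ pieces of size at most $s$. Summing Lemma 3 over the pieces gives
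$$k-L_{\hat P}(F)\le\Delta k+u+\Big(\frac Tn+\frac1s\Big)(d\log k+\rho)k.$$
Since $\rho=O(\log\log N)$, both $T\rho/n$ and $(d\log k+\rho)/s$ are $o(1)$.

For part 2, let $s_0=\lfloor d\log N-2\log\log N\rfloor$, which is at most $s$ for large $N$. Divide the rows in advance into groups of size $s_0$, the last possibly smaller. Call a parity variable *matched* on a group $A$ if its column on $A$ equals that of $x_{1,a_1}\oplus\cdots\oplus x_{d,a_d}$ for some $a_1,\dots,a_d$.

These $N^d$ candidate columns are uniform and pairwise independent. The parity column is independent of the whole collection, because of its input from block 0. So the number of matches has mean $\mu=N^d2^{-|A|}\ge\log^2N$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/\log^2N$. Let $U_A$ count the unmatched parity variables. Markov's inequality gives $\sum_A|A|U_A\le nk/\log N$ with probability at least $1-1/\log N$.

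Define $h_A\in\mathcal H_d$ by making each matched variable the XOR of its $d$ matching base variables, and every other variable an independent fair bit. Each row of $A$ has loss $k_0+U_A$ under $h_A$. Mix $F_0$, with equal weights, with the networks of the first $T$ groups, or of all groups if there are fewer. This gives
$$L_T(\hat P)\le k(1-Ts_0/n)_++k_0+k/\log N+\log(n+1).$$
Finally, $\log(n+1)\le k\log(2n)/N$, and replacing $s_0$ by $d\log k$ changes the first term by at most $k(1-s_0/(d\log k))=o(k)$. $\square$

**Theorem 1** *Fix $d\ge1$ and $\epsilon\in(0,1)$. There are $B$ and $c>0$ such that, for $n\le2^{ck}$ independent draws from $P=P_{N,B}$, the following hold with probability tending to one as $N\to\infty$, uniformly in $n$.*

1. *The network $P$ has training loss at most $\epsilon k$, while for every $T$,*
$$\left|\frac{L_T(\hat P)}k-\Big(1-\frac{Td\log k}n\Big)_+\right|\le\epsilon.$$
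2. *For every $m$, some network with at most $m$ edges has training loss at most $(k-\frac m{d+1})_++\epsilon k$. Every $T$-round model built from networks with at most $m$ edges, of any in-degree, has training loss at least*
$$\Big(k-\frac m{d+1}\Big)_+-k\Big(\frac{Td\log k}n+\epsilon\Big).$$

*Proof:* Take $B=\lceil4(d+1)/\epsilon\rceil$ and $c=\epsilon/(4\kappa(d+1+B))$. Every observation has loss $k_0\le\epsilon k/4$ under $P$, and $\Delta\le\epsilon/2+o(1)$. Part 1 follows from Lemma 4 with $u=0$.

A network with $m$ edges has at most $m/(d+1)$ nodes with more than $d$ parents, so Lemma 4 also gives the lower bound in part 2. For the single network, give $\min\{BN,\lfloor m/(d+1)\rfloor\}$ parity variables their true parents and tables, and make all other variables fair bits. $\square$

Part 2 says that, for every edge budget, $o(n/\log k)$ rounds improve on the best single network by at most $(2\epsilon+o(1))k$ bits.

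Weak learnability does not fail on these data. For any model $F$, a point mass achieves $\sum_ih(z_i)/F(z_i)\ge2^{L_{\hat P}(F)}$. While the loss exceeds $k/2$, this is exponentially larger than the threshold $n$ of [15].

Theorem 1 also limits the true loss, however much data is available.

**Corollary 1** *For large $N$, every $T$-round model $F$ over $\mathcal H_d$ with $T\le2^{ck}/k$ has $\mathrm{KL}(P\|F)\ge(1-2\epsilon)k$.*

*Proof:* Fix $F$ and draw a fresh sample of size $\lfloor2^{ck}\rfloor$. Losses are nonnegative, so
$$L_P(F)=\mathbb EL_{\hat P}(F)\ge\mathbb EL_T(\hat P)\ge(1-\epsilon-o(1))k.$$
Subtract $H(P)\le\epsilon k/4$. $\square$

## 4 A network that must be memorized

The samples in Theorem 1 are much smaller than the support of $P$. We now construct a network whose entire support is an admissible data matrix. This is possible because admissibility only asks for independence among $s$ rows at a time, which polynomial hashing [21] supplies cheaply.

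We use two standard facts. For $r=2\cdot3^l$, the polynomial $X^r+X^{r/2}+1$ is irreducible over $\mathbb F_2$ [20]. Polynomials over $\mathbb F_2$ of degree less than $r$ can be multiplied with $O(r\log r\log\log r)$ gates of fan-in two [16]. Reduction modulo this trinomial takes $O(r)$ gates, so the same bound holds for multiplication in $\mathbb F_{2^r}$.

**Theorem 2** *Fix $d\ge1$. For infinitely many $k$ there is a network $P\in\mathcal H_{d+1}$ on $k$ variables, uniform on $2^r$ points with $r=\Theta(k/\log^6k)$, such that uniformly in $T$,*
$$\inf_F\mathrm{KL}(P\|F)=k\left[\Big(1-\frac{Td\log k}{2^r}\Big)_++o(1)\right],$$
*where $F$ ranges over the $T$-round models over $\mathcal H_d$.*

*Proof:* Let $r=2\cdot3^l$, $q=\lceil\log r\rceil$, $N=qr$ and $B=q^5$. Then $s=O(q^2)$. The network starts with $r$ fair bits, read as a seed $\sigma\in\mathbb F_{2^r}$. Independently for each block, choose $q$ independent uniform polynomials of degree less than $s$ over $\mathbb F_{2^r}$. The base variables of the block are the $N$ bits of their values at $\sigma$.

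Compute these values by Horner's rule, with a separate circuit for each block. Every coefficient bit becomes a constant node and every intermediate gate becomes a deterministic node. These are the auxiliary variables of the block. The seed bits count as auxiliary variables of block 0. Finally, add the parity variables (1).

The graph does not depend on the coefficients, and its in-degree is $\max\{2,d+1\}=d+1$. We have
$$k_0=O(qsr\log r\log\log r)=O(Nq^4)=o(BN),$$
so $k=\Theta(r\log^6r)$.

Form the data matrix with one row for each of the $n=2^r$ seeds. Its empirical distribution is exactly $P$. The columns of a block depend only on the polynomials of that block. The values of a random polynomial of degree less than $s$ at up to $s$ distinct points are independent and uniform. So the matrix is admissible, and
$$\Delta=k_0/k+\kappa(r+1)/N=o(1).$$
Fix polynomials for which the conclusions of Lemma 4 hold. They give the stated formula for $L_T(P)$, and $H(P)=r=o(k)$. $\square$

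Suppose we wish to remove a fixed fraction $\gamma\in(0,1)$ of the initial loss. Given the support of $P$ as its data, the run of Lemma 1 takes $(\gamma+o(1))2^r$ rounds. The best possible choice of networks and coefficients takes $(\gamma+o(1))2^r/(d\log k)$ rounds. With one more parent per node, a single round gives $P$ exactly.

## 5 Boosting for two-layer networks

A *two-layer network* has $r$ independent roots and $M$ children, whose parents are all roots. Here memorization has a better alternative, a partial form of cutset conditioning [14]: enumerate the values of some roots, which removes them from the parent sets. We show that this is optimal in the worst case when $M/r$ is large.

Let $D=d+1$. For the lower bound, take fair bits $x_1,\dots,x_r$ as roots and write $\chi_S=\bigoplus_{i\in S}x_i$. The children are $y_j=\chi_{S_j}$, where $S_1,\dots,S_M$ are independent uniform $D$-subsets of the roots. A distribution $Q$ on the roots determines one on all the variables.

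Fix $\delta=1/\ell$, with $\ell$ a positive integer. The *profile* of $Q$ is the vector $\beta$, where $\beta_i$ is $H_Q(x_i\mid x_1,\dots,x_{i-1})$ rounded down to a multiple of $\delta$. Write $\beta(S)=\min_{i\in S}\beta_i$. A *predictor* $W$ is a list of at most $d$ parities, each of at most $D$ roots. Every parent set is a predictor. We first show that one predictor can help with only a few parities.

**Lemma 5** *For every $Q$ and every predictor $W$, at most $\Lambda=(\ell+1)2^{d\ell}$ sets $S$ of size $D$ satisfy $H_Q(\chi_S\mid W)\le\beta(S)-\delta$.*

*Proof:* Fix one of the $\ell+1$ possible values $v$ of $\beta(S)$. Suppose $\chi_1,\dots,\chi_p$ are linearly independent parities that satisfy the inequality with this value. Gaussian elimination gives a basis of their span with distinct largest indices $i_1<\dots<i_p$. Each of these indices has $\beta_i\ge v$. Applying the chain rule to this basis,
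$$pv\le\sum_{j=1}^pH_Q(x_{i_j}\mid x_1,\dots,x_{i_j-1})\le H_Q(\chi_1,\dots,\chi_p)\le H_Q(W)+p(v-\delta).$$
Since $H_Q(W)\le d$, we get $p\le d\ell$. So the parities with value $v$ lie in a space with at most $2^{d\ell}$ elements. $\square$

There are order $r^d$ parent sets and order $r^{d+1}$ possible parities, so for a fixed $Q$ a random child is rarely helped. The difficulty is that $Q$ may depend on the children. We handle this by replacing $Q$ with a sample of logarithmic size, as in [1]. The conclusion resembles the defining property of a non-malleable extractor [5], with the index of a child as the seed.

**Lemma 6** *Let $M=Br$, with $B$ a sufficiently large integer depending on $d$ and $\delta$. With probability tending to one as $r\to\infty$, for every $Q$ and all parent sets $\pi_j$ for the children,*
$$\frac1M\sum_{j=1}^MH_Q(y_j\mid\pi_j)\ge\Big(\frac{H(Q)}r\Big)^D-(D+6)\delta.$$

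*Proof:* The entropy of one bit given at most $d$ bits is uniformly continuous in their joint law. There are $r^{O(1)}$ pairs $(S,W)$ with $|S|=D$. Hoeffding's inequality and a union bound therefore give a constant $K=K(d,\delta)$ with the following property. For every $Q$, some empirical distribution $Q'$ of $\lceil K\log r\rceil$ points satisfies
$$|H_{Q'}(\chi_S\mid W)-H_Q(\chi_S\mid W)|\le\delta\quad\text{for all such }(S,W).\tag{3}$$

A *sketch* is a pair $(\beta,Q')$, with $\beta\in\{0,\delta,\dots,1\}^r$ and $Q'$ an empirical distribution of this size, such that for every predictor $W$ at most $\Lambda$ sets of size $D$ satisfy
$$H_{Q'}(\chi_S\mid W)\le\beta(S)-2\delta.\tag{4}$$
By Lemma 5, the profile of any $Q$ and the $Q'$ of (3) form a sketch. The collection of sketches does not depend on the children. Its size is at most
$$(\ell+1)^r2^{r\lceil K\log r\rceil}=r^{(K+o(1))r}.$$

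Given $Q$ and the parent sets, call $j$ *easy* if $H_Q(y_j\mid\pi_j)\le\beta(S_j)-3\delta$. Suppose more than $\delta M$ children are easy. Color the graph with an arc $j\to j'$ whenever $y_{j'}\in\pi_j$. We obtain a set $J$ of at least $\delta M/(2d+1)$ easy children, none a parent of another. By (3), each $S_j$ with $j\in J$ satisfies (4) for some predictor made of roots and of children outside $J$.

Fix a sketch and a set $J$ of at least this size, and condition on the sets $S_j$, $j\notin J$. At most $(k+1)^d$ such predictors are available, where $k=(B+1)r$. So the sets $S_j$, $j\in J$, must all fall in a fixed list of length at most $\Lambda(k+1)^d$. They do so independently, each with probability at most
$$\Lambda(k+1)^d\Big/\binom r{d+1}\le r^{-1/2}$$
for large $r$. A union bound over sketches and sets $J$ gives total probability at most
$$r^{(K+o(1))r}\,2^{Br}\,r^{-\delta Br/(4d+2)}.$$
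This tends to zero if $B>(4d+2)K/\delta$. Outside this event, at most $\delta M$ children are easy for any $Q$ and any parent sets, and hence
$$\frac1M\sum_jH_Q(y_j\mid\pi_j)\ge\frac1M\sum_j\beta(S_j)-4\delta.$$

If $2\delta^2B>\ln(\ell+1)$, Hoeffding's inequality shows that, with probability tending to one, $\frac1M\sum_j\beta(S_j)\ge\mathbb E_S\beta(S)-\delta$ for all $(\ell+1)^r$ vectors $\beta$. A minimum of numbers in $[0,1]$ is at least their product, and $D$ independent uniform indices are distinct with probability at least $1-D^2/r$. So for large $r$,
$$\mathbb E_S\beta(S)\ge\Big(\frac1r\sum_i\beta_i\Big)^D-\frac{D^2}r\ge\Big(\frac{H(Q)}r\Big)^D-(D+1)\delta.$$
Combining the last three estimates proves the lemma. $\square$

**Theorem 3** *Fix $d\ge1$.*

1. *For every two-layer network $P$ of in-degree at most $d+1$ and every integer $0\le\tau\le r$, some mixture $F$ of $T=2^\tau$ members of $\mathcal H_d$ has*
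$$\mathrm{KL}(P\|F)\le M\Big(1-\frac{\log T}r\Big)^{d+1}.$$
2. *For every $\epsilon>0$, every sufficiently large integer $B$ and all large $r$, there is such a network with $M=Br$ for which, for all $T\ge1$, every $T$-round model $F$ over $\mathcal H_d$ has*
$$\mathrm{KL}(P\|F)\ge M\left[\Big(1-\frac{\log T}r\Big)_+^{d+1}-\epsilon\right].$$

*Proof:* For part 1, choose a uniform set $C$ of $\tau$ roots. Call a child *lost* if it has $d+1$ parents outside $C$. This has probability at most $(1-\tau/r)^{d+1}$, so we can fix $C$ with at most $M(1-\tau/r)^{d+1}$ lost children.

For each assignment $v$ to $C$, form a network from $P$ by fixing these roots to $v$, substituting $v$ in the tables, and replacing each lost child by a fair bit. It belongs to $\mathcal H_d$. Mix these networks with weights $P(x_C=v)$. On the support of $P$, the ratio $P/F$ has one factor for each lost child, and each factor is at most 2.

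For part 2, take a network satisfying Lemma 6, and put $h_0=F_0$. Partition the support of $P$ according to the largest of the components $h_0,\dots,h_T$. Let $p_t$ be the probabilities of the nonempty parts and $Q_t$ the conditional distributions. Let $\pi_{t,j}$ be the parents of $y_j$ in $h_t$. Then
$$L_P(F)\ge\sum_tp_tL_{Q_t}(h_t)\ge\sum_tp_t\sum_jH_{Q_t}(y_j\mid\pi_{t,j}).$$
Also $\sum_tp_tH(Q_t)=r-H(p)\ge r-\log T-1$. Apply Lemma 6 to each $Q_t$, use Jensen's inequality, and subtract $H(P)=r$:
$$\frac{\mathrm{KL}(P\|F)}M\ge\Big(1-\frac{\log T}r\Big)_+^D-\frac Dr-(D+6)\delta-\frac1B.$$
Choose $\delta$ small, then $B$ large, then $r$ large. $\square$

## 6 Discussion and future work

We have shown that additive boosting cannot in general compensate for a single missing parent. The weak class contains every point mass, so its mixtures include the truth, and weak learnability holds by an exponential margin. Even so, on the network of Theorem 2 no method improves on the point mass run of [15] by more than a factor $(1+o(1))d\log k$ in the rounds needed to remove a fixed fraction of the loss. Any guarantee of the form $\mathrm{KL}\le C/T$ for the network of Theorem 1 must have $C$ exponential in $k$.

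Multiplicative boosting [6] of the same weak learners does not help on $P_{N,B}$ either. By the first step of Lemma 2, the XOR of any nonempty set of at most $d+1$ variables is a nonzero linear form in the base variables. So any $d+1$ variables are independent fair bits. If $F\propto\prod_th_t^{\alpha_t}$ with $h_t\in\mathcal H_d$ and $\alpha_t>0$, then $\log F$ is a sum of functions of at most $d+1$ variables. Hence $L_P(F)=L_{F_0}(F)\ge k$. Our results do not cover models that alternate sums and products, or weak learners with hidden variables.

These are worst-case, asymptotic results, and they do not conflict with the gains observed in [15] on real data. They show that such gains need an explanation beyond sparsity of the true network, and it would be useful to find a condition on the tables that provides one. We also leave open whether the curve of Theorem 2 can hold, up to an error $\epsilon k$, with $r$ proportional to $k$.
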